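\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uN}{\underline{\mathcal{N}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[The price of certainty]{The price of certainty for Markov chains of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J27, 49N80, 34C12}
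\keywords{Mean-field, nonlinear Markov chain, quadratic cost, variance minimization, singular terminal condition, Riccati system}

\begin{abstract}
We consider a finite-state Markov chain of mean-field type in which some transitions can be accelerated at quadratic cost, and ask how small an energy budget $B$ can make the probability of missing a target set at a fixed time. The uncontrolled intensities are bounded, may depend on the path, and are Lipschitz in the mean. If each of them is either identically zero or bounded away from zero, we classify all possible decay rates. The least error vanishes for large $B$, or is of order $B^{1-n}$, or its reciprocal is a tower of $r$ exponentials in a quantity of order $B^n$. Here $r$ and $n$ are positive integers that can be read off the transition graph, and all values occur. For the terminal variance, the only rates are $B^{1-2^k}$, $e^{-\Theta(B)}$ and zero. A mean-field intensity that is allowed to vanish can produce other rates. We also find the exact constant for a class of chains which includes a truncated mean-field Schl\"ogl model, where towers of every height appear.
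\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how accurately a Markov chain of mean-field type can be steered with a given amount of control energy. We look for the rate of decay, as $B\to\infty$, of
\[
\eps(B):=\inf\Big\{P^u(x(T)\notin A):\ \tfrac12E^u\int_0^T|u(t)|^2dt\le B\Big\},
\]
and of the least variance $v(B)$ of $x(T)$ under the same constraint. Here $A$ is a subset of a finite state space $I$, and under $P^u$ the jump process $x$ has intensities
\[
\lambda^u_{ij}(t)=\nu_{ij}\big(t,x,E^u[\kappa(x(t))]\big)+u_{ij}(t).
\]
The control $u_{ij}\ge0$ acts on a prescribed set of transitions. The intensities $\nu_{ij}$ cannot be switched off. They are bounded, Lipschitz in the mean, and may depend on the whole past.

The question comes from the examples with which Choutri and Tembine \cite{CT} illustrate their stochastic maximum principle for the chains of \cite{CDT}. In those examples the death rate is controlled at quadratic cost, births are not controlled, and one minimizes a terminal mean or variance. A birth can occur just before $T$, so the controller has to keep repairing the effect of the noise with less and less time left. The weight of the terminal cost is fixed in \cite{CT}. We ask what happens when accuracy becomes the priority.

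The answer is rigid. Suppose that each $\nu_{ij}$ is either identically zero or bounded away from zero, and write $\log^{(r)}$ for the $r$-fold logarithm. Theorem \ref{main} shows that either $\eps(B)=0$ for large $B$, or
\[
\eps(B)\asymp B^{1-n},\qquad\text{or}\qquad \log^{(r)}\frac1{\eps(B)}\asymp B^{n},
\]
with integers $n\ge1$ and $1\le r\le|A|$. These integers depend only on the two transition graphs, the target and the support of the initial law, and all values occur. The list for the variance is shorter (Theorem \ref{var}): unless it vanishes for large $B$, $v(B)$ is of order
\[
1,\quad B^{-1},\quad B^{-3},\quad B^{-7},\quad B^{-15},\ \dots\qquad\text{or}\qquad e^{-\Theta(B)}.
\]
So the mean-field coupling has no influence on the rate as long as it cannot switch an intensity off. When it can, every exponent in $[2,\infty)$ is possible (Example 4).

For a class of chains in which every state can be steered to one distinguished state, Theorem \ref{const} gives the exact constant. Take for instance a birth and death chain on $\{0,\dots,N\}$ with birth rate $\alpha>0$ and death rate $u+\beta E^u[x(t)]$. For $1\le r\le N$, the least probability of ending with $r$ or more particles satisfies
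\[
\log^{(r)}\frac1{\eps(B)}\sim\frac{B}{2\alpha}.
\]
Each particle that we tolerate adds one exponential to the tower.

We know of no earlier classification of this kind. Elamvazhuthi, Deshmukh, Kawski and Berman \cite{EDKB} prove that the forward equation of a fully controlled, strongly connected chain is controllable inside the simplex, and show by example that integrable rates do not reach its boundary. Van Vu and Saito \cite{VS} quantify this unattainability. Their cost is built from the largest escape rate, and the error decays at most exponentially in it. Our cost is an expectation, so that very large rates are affordable on rare events, and this is what allows towers. Penalization of a terminal constraint and bounds of order $1/(T-t)$ are standard for backward equations with singular terminal data \cite{Po,AJK}. The separated solutions in Theorem \ref{const} are of the kind used by Bayraktar and Ludkovski \cite{BL} for controlled pure death processes. Integer exponents determined by the structure of the system recall Seidman's theorem on fast linear controls \cite{Se}, and repeated square roots recall Sturm's error bounds \cite{St}. Our sets $R_p$ are a variant of the usual iteration for almost sure reachability \cite{AHK}.

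The method is to put a penalty $D$ on missing the target and to enclose the value between two solutions of a cooperative Riccati system, in which neither the path nor the mean appears. We analyze this system in two steps. On time scales that are powers of $D$, it is governed by a game played on the graph with two integer counters. On the states where the controller never loses this game, the system reproduces itself after a time $1/\log D$, with a smaller target and with $\log D$ in place of $D$.

Section 2 contains the setting and the reduction to the Riccati system. Section 3 contains the classification and the exact constant. In Section 4 we treat the two-state chain and a truncated version of the Schl\"ogl model of \cite{CT}, and show that the classification is sharp.

\section{Preliminaries}

Let $I$ be a set of $d<\infty$ integers and $x$ the coordinate process on the space of c\`adl\`ag paths $[0,T]\to I$, with its natural filtration. Fix an initial law $\xi$, a target $A\subset I$ and a function $\kappa:I\to\R^d$. This covers a scalar mean as well as the whole marginal law. We always assume the following.
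\begin{itemize}
\item[(A1)] For $i\ne j$, the process $\nu_{ij}(t,x,m)$ is predictable, takes values in $[0,\bar\nu]$ for a constant $\bar\nu>0$, and is Lipschitz in $m\in\operatorname{conv}\kappa(I)$, uniformly in $(t,x)$.
\end{itemize}
Set
\[
\N(i):=\{j\neq i:\sup\nu_{ij}>0\},\qquad \uN(i):=\{j\neq i:\inf\nu_{ij}>0\},
\]
and let $\underline\nu>0$ be a lower bound for the $\nu_{ij}$ with $j\in\uN(i)$. We call $i\to j$ a \emph{leak} if $j\in\N(i)$. Our nondegeneracy condition, imposed only where stated, is
\begin{itemize}
\item[(A2)] $\uN(i)=\N(i)$ for all $i\in I$.
\end{itemize}

For each $i$, let $\C(i)\subset I\setminus\{i\}$ be given. A \emph{controlled path} is a sequence $i_0,\dots,i_l$, $l\ge0$, with $i_{k+1}\in\C(i_k)$. The set $\U$ of admissible controls consists of the bounded, nonnegative, predictable processes $u=(u_{ij})$ with $u_{ij}=0$ for $j\notin\C(i)$. We write $|u(t)|^2:=\sum_ju_{x(t^-)j}(t)^2$.

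Each $u\in\U$ defines a unique law $P^u$ with initial distribution $\xi$ and intensities
\[
\nu_{ij}(t,x,m^u(t))+u_{ij}(t),\qquad m^u(t):=E^u[\kappa(x(t))].
\]
Indeed, freeze a measurable flow $m$ and let $Y^m$ be the Girsanov density with respect to the chain with unit rates (see \cite{Br,CDT}). The linear equation for $Y^m$ and Gronwall's lemma give $E|Y^m(t)-Y^{m'}(t)|\le K\int_0^t|m-m'|\,ds$, so Picard's iteration applies. The law up to time $t$ depends only on the control up to time $t$.

Let $\En(u):=\frac12E^u\int_0^T|u(t)|^2dt$ and
\[
V(D):=\inf_{u\in\U}\big\{\En(u)+D\,P^u(x(T)\notin A)\big\}.
\]
It follows from the definitions that, for all $B,D>0$,
\begin{equation}\label{dual}
\eps(B)\ge\frac{V(D)-B}{D},\qquad\text{and}\qquad \eps(B)\le\frac BD\quad\text{if }V(D)<B.
\end{equation}
Throughout, $c$ and $K$ denote positive constants that may change from line to line and do not depend on $D$ or $B$. We write $f\asymp g$ if $cg\le f\le Kg$ for large values of the argument, and put $\log^{(0)}D:=D$.

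The variable $\tau$ will denote the time left. Our main object is the solution $w(\tau)=w(\tau;D)$ of the Riccati system
\begin{equation}\label{ric}
\dot w_i=\sum_{j\in\N(i)}w_j-\frac12\sum_{j\in\C(i)}(w_i-w_j)_+^2,\qquad w_i(0)=D\one_{\{i\notin A\}}.
\end{equation}
The right-hand side is locally Lipschitz, and nondecreasing in $w_j$ for $j\ne i$. For such systems the Kamke--M\"uller comparison principle holds \cite[Chapter 3]{Sm}: a subsolution that starts below a supersolution stays below it. We often apply it to a subset of the coordinates, with the others as boundary data. It gives $0\le w_i(\tau)\le De^{d\tau}$, so that $w$ is global. Moreover,
\begin{equation}\label{low}
\dot w_i\ge\sum_{j\in\N(i)}w_j-\frac d2w_i^2,\qquad\text{hence}\qquad \frac1{w_i(\tau)}\le\frac1{w_i(\sigma)}+\frac d2(\tau-\sigma)\quad(\sigma\le\tau).
\end{equation}

To link \eqref{ric} with the control problem, fix $u\in\U$ and set, for $\phi\in\R^I$,
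\[
\hH_i(t,\phi):=\sum_{j\neq i}\nu_{ij}(t,x,m^u(t))(\phi_j-\phi_i)-\frac12\sum_{j\in\C(i)}(\phi_i-\phi_j)_+^2 .
\]
Let $\phi(\tau)$ be of class $C^1$ and $0\le s\le T'\le T$. Dynkin's formula and minimization over $u_{ij}\geq0$ give
\begin{multline}\label{dynkin}
E^u\Big[\frac12\int_s^{T'}|u(t)|^2dt+\phi_{x(T')}(0)\Big]\ge E^u\big[\phi_{x(s)}(T'-s)\big]\\
+E^u\int_s^{T'}\Big(\hH_{x(t)}\big(t,\phi(T'-t)\big)-\dot\phi_{x(t)}(T'-t)\Big)dt .
\end{multline}
Equality holds if $u_{ij}(t)=(\phi_i-\phi_j)_+(T'-t)$ for $j\in\C(i)$ and $t\in(s,T']$. We call this the \emph{feedback of $\phi$}.

Let $\underline w$ solve \eqref{ric} with $\uN$ in place of $\N$, and set
\[
\overline W(\tau):=\bar\nu\,w(\bar\nu\tau;D/\bar\nu),\qquad
\underline W(\tau):=e^{-d\bar\nu\tau}\,\underline\nu\,\underline w(\underline\nu\tau;D/\underline\nu).
\]

\begin{lemma}\label{sandwich}
For $u\in\U$ and $\tau\in[0,T]$, the quantity
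\[
\frac12E^u\int_{T-\tau}^T|u(t)|^2dt+D\,P^u(x(T)\notin A)
\]
is at least $E^u[\underline W_{x(T-\tau)}(\tau)]$. If $u$ is the feedback of $\overline W$ on $(T-\tau,T]$, it is at most $E^u[\overline W_{x(T-\tau)}(\tau)]$. In particular,
\[
\sum_i\xi_i\underline W_i(T)\le V(D)\le\sum_i\xi_i\overline W_i(T).
\]
\end{lemma}

\begin{proof}
Both functions are nonnegative and equal $D\one_{I\setminus A}$ at $\tau=0$. Whatever the path and the mean,
\begin{align*}
\dot{\overline W}_i&=\bar\nu\sum_{j\in\N(i)}\overline W_j-\frac12\sum_{j\in\C(i)}(\overline W_i-\overline W_j)_+^2\ge\hH_i(t,\overline W),\\
\dot{\underline W}_i&=-d\bar\nu\,\underline W_i+\underline\nu\sum_{j\in\uN(i)}\underline W_j-\frac{e^{d\bar\nu\tau}}2\sum_{j\in\C(i)}(\underline W_i-\underline W_j)_+^2\le\hH_i(t,\underline W).
\end{align*}
Now apply \eqref{dynkin} with $T'=T$.
\end{proof}

\section{A classification of the decay rates}

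We begin with the game that gives the exponents. A \emph{position} is a triple $(i,a,b)$, where $i\in I$ and $a,b$ are integers with $0\le a\le b$ and $b\ge1$. A \emph{plan} from $i$ is a controlled path $i=i_0,\dots,i_l$ with $i_l\in A$, together with a marked index $s\in\{0,\dots,l\}$. Its \emph{outcomes} at the position $(i,a,b)$ are the positions
\begin{equation}\label{outcomes}
\begin{array}{lll}
(j,a,2b),& j\in\N(i_k),& k<s,\\
(j,a,a+b),\quad& j\in\N(i_s),&\\
(j,b,2b),& j\in\N(i_k),\quad& k\ge s.
\end{array}
\end{equation}
Put $\gamma^0:=\infty$ and, with $\min\emptyset=\infty$,
\begin{equation}\label{game}
\gamma^{p+1}(i,a,b):=\begin{cases}b&\text{if there is no plan from }i,\\[2pt]
\displaystyle\max_{\text{plans}}\ \min_{\text{outcomes}}\gamma^p&\text{otherwise.}\end{cases}
\end{equation}
At each position only finitely many sets of outcomes are possible. By induction, $\gamma^p(i,a,b)\ge b$ and $\gamma^p$ is nonincreasing in $p$. The limit $\gamma$ thus takes values in $\{1,2,\dots,\infty\}$ and is a fixed point of the recursion.

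The following interpretation is not used in the proofs. Let the budget be $L$. At $(i,a,b)$ the time left is $L^{-a}$ and we are on an event of probability $L^{1-b}$, so that we can afford jumps at rate $L^b$. The controller runs to $i_s$, waits there, and runs to the target when a time $L^{-b}$ is left. A leak has probability $L^{-b}$ during a run and $L^{-a}$ during the wait.

To see where $\gamma$ is finite, let $R_0:=I$, and let $R_{p+1}$ be the set of starting points of controlled paths to $A$ along which every state $k$ satisfies $\N(k)\subset R_p$. These sets decrease to a limit $S$. Induction on $p$ shows that $\gamma^p(i,a,b)=\infty$ for $i\in R_p$, and
\begin{equation}\label{rank}
\gamma^p(i,a,b)\le2^{p-1}b\qquad\text{for }i\notin R_p .
\end{equation}
Thus $\gamma(i,a,b)<\infty$ exactly when $i\notin S$. No leak leaves $S$, and each $i\in S$ is joined to $A$ by a controlled path inside $S$. We denote by $l_i$ the length of a shortest such path, and write
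\[
\rho(\tau):=\frac1{\tau+1/D}.
\]

\begin{proposition}[Power scales]\label{power}
Let $n\ge1$ be an integer, $\theta>0$, and $(i,a,b)$ a position. There are $c,K>0$ such that, for all $D\ge1$ and with $L:=D^{1/n}$,
\begin{itemize}
\item[(i)] if $\gamma(i,a,b)\le n$, then $w_i(\tau)\ge cL^b$ for all $\tau\ge\theta L^{-a}$;
\item[(ii)] if $\gamma(i,a,b)\ge n$, then $w_i(\tau)\le K(L^b+\rho(\tau))$ for all $\tau\le\theta L^{-a}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We prove by induction on $p$ that $\gamma^p(i,a,b)\le n$ implies the bound for every $\theta>0$. There is nothing to prove for $p=0$. Fix $(a,b)$ and let
\[
X:=\{k\in I:\gamma^{p+1}(k,a,b)\le n\}.
\]
We may assume that $X\neq\emptyset$, so that $b\le n$ and $L^b\le D$. Let $Z_1$, $Z_2$, $Z_3$ be the sets of states that have a leak to some $j$ with
\[
\gamma^p(j,a,2b)\le n,\qquad \gamma^p(j,a,a+b)\le n,\qquad \gamma^p(j,b,2b)\le n,
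\]
respectively.

If $y\ge0$ and $\dot y\ge cM^2-\frac d2y^2$ on $[\tau_0,\infty)$, then comparison with a hyperbolic tangent gives $y\ge c'M$ on $[\tau_0+\theta/M,\infty)$, where $c'$ depends only on $c,d,\theta$. We apply this with $M=L^b$, using \eqref{low} and the induction hypothesis. Since $L^{-b}\le L^{-a}$, we obtain for every $\theta>0$
\begin{equation}\label{Z13}
w_k(\tau)\ge cL^b\qquad\text{if }k\in Z_1,\ \tau\ge\theta L^{-a},\quad\text{or if }k\in Z_3,\ \tau\ge\theta L^{-b}.
\end{equation}

Let $Y\supset Z_3$ be the set of states from which every controlled path to $A$ meets $Z_3$. It contains the states that have no such path. If $k\in Y\setminus Z_3$, then $k\notin A$ and $\C(k)\subset Y$. By \eqref{low},
\[
w_k(\theta L^{-b})\ge\big(D^{-1}+\tfrac d2\theta L^{-b}\big)^{-1}\ge cL^b.
\]
The constant $cL^b$ is a subsolution on $Y\setminus Z_3$, and \eqref{Z13} provides the boundary data on $Z_3$. Hence $w_k(\tau)\ge cL^b$ for all $k\in Y$ and $\tau\ge\theta L^{-b}$. This proves the claim on $Z_1\cup Y$.

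Now let $k\in X':=X\setminus(Z_1\cup Y)$. Choose a controlled path from $k$ to $A$ that avoids $Z_3$, and mark $s=0$. This plan has an outcome with $\gamma^p\le n$, which must be of the second kind in \eqref{outcomes}. So $k\in Z_2$. Furthermore $\C(k)\subset X$. Indeed, a state $j\in\C(k)\setminus X$ has a plan whose outcomes all satisfy $\gamma^p>n$. Putting $k$ in front of this plan adds only outcomes of the first kind, and these satisfy $\gamma^p>n$ because $k\notin Z_1$. This contradicts $k\in X$.

Let $\tau_0:=\frac\theta2L^{-a}$. For $\tau\ge\tau_0$ and $k\in X'$, the induction hypothesis gives
\[
\dot w_k\ge cL^{a+b}-\frac12\sum_{j\in\C(k)}(w_k-w_j)_+^2,
\]
and every $j$ in this sum either lies in $X'$ or satisfies $w_j\ge cL^b$. The function $c\min\{L^b,L^{a+b}(\tau-\tau_0)\}$, taken in every coordinate, is a subsolution that vanishes at $\tau_0$. The claim on $X'$ follows.

\medskip
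(ii) We first show that upper bounds propagate backwards along controlled transitions. Let $j\in\C(k)$ and $M\ge1$. On any interval $[0,\tau_1]$,
\begin{equation}\label{transfer}
w_j\le K(M+\rho)\ \text{ and }\sum_{j'\in\N(k)}w_{j'}\le K(M^2+\rho)\quad\Longrightarrow\quad w_k\le K'(M+\rho),
\end{equation}
where $K'$ depends only on $K$. To see this, note that $y:=K'(M+\rho)$ satisfies $y(0)\ge D$ and $\dot y\ge-K'(M+\rho)^2$, and that $M^2+\rho\le(M+\rho)^2$. So $y$ is a supersolution of the $k$-th equation as soon as $K'\ge\max(K,1)$ and $\frac12(K'-K)^2\ge K+K'$. We also note that
\begin{equation}\label{intrho}
\int_0^\theta\rho\,d\tau=\log(1+\theta D)\le KL .
\end{equation}

We argue by downward induction on $b$. If $b\ge n$, then $w_i\le De^{d\theta}\le KL^b$. Let $b<n$. Since $\gamma(i,a,b)\ge n>b$, there is a plan $(i_0,\dots,i_l;s)$ from $i$ whose outcomes all satisfy $\gamma\ge n$. Put $\tau_0:=\theta L^{-b}$.

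By the induction hypothesis for the outcomes of the third kind,
\[
\sum_{j\in\N(i_k)}w_j\le K(L^{2b}+\rho)\quad\text{on }[0,\tau_0],\qquad k\ge s.
\]
As $w_{i_l}(0)=0$, integration and \eqref{intrho} give $w_{i_l}\le KL^b$ on $[0,\tau_0]$. Repeated use of \eqref{transfer} with $M=L^b$ then yields
\begin{equation}\label{marked}
w_{i_s}\le K(L^b+\rho)\ \text{ on }[0,\tau_0],\qquad\text{and so}\qquad w_{i_s}(\tau_0)\le KL^b .
\end{equation}
The outcomes of the first kind give in the same way
\begin{equation}\label{first}
\sum_{j\in\N(i_k)}w_j\le K(L^{2b}+\rho)\quad\text{on }[0,\theta L^{-a}],\qquad k<s.
\end{equation}

Suppose that $a\ge1$. Then the induction hypothesis also covers the outcomes of the second kind, so $\dot w_{i_s}\le K(L^{a+b}+\rho)$ on $[0,\theta L^{-a}]$. Integrating from $\tau_0$, we extend the first bound in \eqref{marked} to $[0,\theta L^{-a}]$. By \eqref{first} and \eqref{transfer}, it passes from $i_s$ to $i_0=i$.

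Suppose that $a=0$. Choose a plan as above for each state of $X:=\{k:\gamma(k,0,b)\ge n\}$, and let $Q$ be the set of their marked states. The outcomes of the second kind show that $\N(q)\subset X$ for $q\in Q$. For $\tau\in[\tau_0,\theta]$ set
\[
M(\tau):=L^b+\max_{q\in Q}\ \sup_{\tau_0\le\sigma\le\tau}w_q(\sigma).
\]
By \eqref{marked}, $w_q\le K(M(\tau)+\rho)$ on $[0,\tau]$ for $q\in Q$. By \eqref{first} and \eqref{transfer}, the same bound holds for every $k\in X$. Since $\rho(\tau)\le L^b/\theta$, we get $w_k(\tau)\le KM(\tau)$ on $X$, and therefore $\dot w_q(\tau)\le KM(\tau)$ on $Q$. Thus
\[
M(\tau)\le KL^b+K\int_{\tau_0}^\tau M(\sigma)\,d\sigma .
\]
Gronwall's lemma gives $M(\theta)\le KL^b$, which completes the proof.
\end{proof}

We turn to the states of $S$. Define the reduced target
\[
A':=\{i\in A\cap S:\ \N(i)\subset A\},
\]
and let $w'$ be the solution of \eqref{ric} on the state space $S$, with target $A'$, leaks $\N(i)$ and controlled transitions $\C(i)\cap S$.

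\begin{proposition}[Logarithmic scale]\label{renorm}
For every $\theta>0$ there are $c,K>0$ such that, for all large $D$, all $i\in S$ and all $\tau\in[0,\theta]$,
\[
w_i'(\tau;c\log D)\le w_i\Big(\frac1{\log D}+\tau;D\Big)\le w'_i(\tau;K\log D)+K .
\]
\end{proposition}

\begin{proof}
Put $\sigma:=1/\log D$. Let $y$ solve $\dot y=dy+2d^3\rho$ with $y(0)=0$, so that $y\le K\log D$ on $[0,1]$. The function $\bar w_i:=2l_i^2\rho+y$ is a supersolution on $S$. Indeed, $\dot y$ dominates the sum over the leaks. If $l_i\geq1$, the first step of a shortest path contributes
\[
\tfrac12\big(2l_i^2-2(l_i-1)^2\big)^2\rho^2\ge2l_i^2\rho^2=-2l_i^2\dot\rho
\]
to the quadratic term. Since $\bar w(0)\ge w(0)$, we get $w_i(\sigma)\le K\log D$ on $S$, and $w_i\le K\log D$ on $[0,\sigma]$ for $i\in A\cap S$. The leaks from $A'$ end in $A\cap S$, so $w_i(\sigma)\le K$ for $i\in A'$. Finally, $w'(\tau;K\log D)+Ke^{d\tau}$ is a supersolution of \eqref{ric} on $S$. This gives the upper bound.

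For the lower bound we claim that
\begin{equation}\label{hot}
w_i(\sigma)\ge c\log D\qquad\text{for }i\in S\setminus A'.
\end{equation}
For $i\notin A$, \eqref{low} gives $w_i\ge\rho/d$, which suffices. A state $i\in(A\cap S)\setminus A'$ has a leak into $I\setminus A$, so $\dot w_i\ge\rho/d-\frac d2w_i^2$. Consider $z(\tau):=c\log(1+D\tau)$ on $[0,\sigma^2]$. For large $D$ we have $z\le c\log D$ and $\rho\ge\frac12(\log D)^2$ on this interval, hence $z^2\le2c^2\rho$. Since $\dot z=c\rho$, the function $z$ is a subsolution when $c+dc^2\le1/d$. Therefore $w_i(\sigma^2)\ge\frac c2\log D$ for large $D$, and \eqref{hot} follows from \eqref{low}.

It remains to deal with the controlled transitions that leave $S$, if there are any. Let $n:=\max_{j\notin S}\gamma(j,1,1)<\infty$. By Proposition \ref{power}(i), $w_j(\tau)\ge cD^{1/n}$ for $j\notin S$ and $\tau\ge D^{-1/n}$. For large $D$ this applies to all $\tau\ge\sigma$, and the bound exceeds every coordinate of $w'(\cdot\,;c\log D)$ on $[0,\theta]$. Consequently $w'(\cdot\,;c\log D)$ solves the equations \eqref{ric} indexed by $S$, with boundary data $w_j(\sigma+\cdot)$ for $j\notin S$. By \eqref{hot} it starts below $w(\sigma)$, and comparison concludes the proof.
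\end{proof}

We now iterate. Put $(I_0,A_0):=(I,A)$, and let $(I_{r+1},A_{r+1})$ be the pair $(S,A')$ associated with $(I_r,A_r)$. Let $\gamma_r$ be the value of the game on $(I_r,A_r)$. A state $i\in I_r\setminus I_{r+1}$ is said to have \emph{type} $(r,n)$, where $n:=\gamma_r(i,0,1)<\infty$. A state that belongs to every $I_r$ is called \emph{free}.

If $A_{k+1}=A_k$, then the sequence $(I_r,A_r)$ is constant from $r=k+1$ on. Hence a state of type $(r,n)$ can exist only if $A_0\supsetneq\dots\supsetneq A_r$, and in particular $r\le|A|$.

\begin{theorem}[Classification]\label{main}
Assume (A1) and (A2). If all the states charged by $\xi$ are free, then $V$ is bounded and $\eps(B)=0$ for large $B$. Otherwise, let $(r,n)$ be the lexicographically smallest type of a state charged by $\xi$. Then
\[
V(D)\asymp\big(\log^{(r)}D\big)^{1/n},
\]
and
\[
\eps(B)\asymp B^{1-n}\quad\text{if }r=0,\qquad\qquad\log^{(r)}\frac1{\eps(B)}\asymp B^n\quad\text{if }r\ge1 .
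\]
\end{theorem}

\begin{proof}
We claim that, uniformly for $\tau$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{wasym}
w_i(\tau;D)\asymp\big(\log^{(r)}D\big)^{1/n}\ \text{ if $i$ has type }(r,n),\qquad w_i(\tau;D)\le K\ \text{ if $i$ is free.}
\end{equation}
For $r=0$ this is Proposition \ref{power} with $(a,b)=(0,1)$. The case $r\ge1$ follows by induction from Proposition \ref{renorm}, since a state of type $(r,n)$ for $(I,A)$ has type $(r-1,n)$ for $(S,A')$.

For free states, Proposition \ref{renorm} reduces the claim to the case $(S,A')=(I,A)$. Then no leak leaves $A$, and $K_1l_i^2\rho$ is a supersolution on $[0,\theta]$ for $D\geq1$ and $K_1$ large. Indeed, both sides of \eqref{ric} vanish on $A$. Outside $A$ it suffices that
\[
K_1d^2\rho^2+K_1d^3\rho\le\tfrac12K_1^2\rho^2,
\]
which holds for large $K_1$ because $\rho\ge1/(\theta+1)$. This proves \eqref{wasym}.

Under (A2) we have $\underline w=w$, so Lemma \ref{sandwich} gives the assertions on $V$. If $V$ is bounded, let $D\to\infty$ in the second part of \eqref{dual}. Otherwise, define $D_\pm$ by $\log^{(r)}D_-=cB^n$ and $\log^{(r)}D_+=KB^n$, with $c$ so small and $K$ so large that $V(D_-)<B$ and $V(D_+)\ge2B$ for large $B$. Then \eqref{dual} gives
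\[
B/D_+\le\eps(B)\le B/D_-,
\]
from which both rates follow.
\end{proof}

\begin{remark}\rm
The feedback of $\overline W$ attains these rates. It uses only the current state, the time left, the graphs and $\bar\nu$, and needs no knowledge of the mean. The theorem also covers any terminal cost $h$, since $E^u[h(x(T))]-\min h$ is comparable to $P^u(x(T)\notin\operatorname{argmin}h)$.
\end{remark}

Next we consider $v(B):=\inf\{\Var^u(x(T)):u\in\U,\ \En(u)\le B\}$.

\begin{theorem}[Rates for the variance]\label{var}
Assume (A1) and (A2). Exactly one of the following holds:
\begin{itemize}
\item[(i)] $v(B)\asymp B^{1-2^k}$ for some integer $k\ge0$;
\item[(ii)] $\log(1/v(B))\asymp B$;
\item[(iii)] $v(B)=0$ for large $B$.
\end{itemize}
\end{theorem}

\begin{proof}
Every state but one is at distance at least $\frac12$ from the mean. Hence
\begin{equation}\label{varcomp}
\tfrac14\min_{e\in I}P^u(x(T)\ne e)\le\Var^u(x(T))\le K\min_{e\in I}P^u(x(T)\ne e).
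\end{equation}
By Theorem \ref{main}, it suffices to show that for $A=\{e\}$ the only possible types are $(0,2^k)$ and $(1,1)$. We know that $r\le1$. If $r=1$ occurs, then $A_1=\emptyset$, there are no plans, and $n=1$. It remains to prove that $\gamma(i,0,1)$ is a power of two whenever it is finite.

Let $\rk(i):=\sup\{p:i\in R_p\}$ and $q:=\rk(e)\in\{1,2,\dots,\infty\}$. All controlled paths to $A$ end at $e$, so $\rk(i)\le q$ for all $i$. Also $\N(e)\subset R_k$ for every $k<q$. By \eqref{rank}, $\gamma(i,a,b)\le2^{\rk(i)}b$. We show by induction on $p$ that
\begin{equation}\label{two}
\gamma^p(i,a,b)\ge2^kb\qquad\text{whenever }i\in R_k\text{ and }k<q .
\end{equation}
This is clear if $k=0$ or $p=0$. Otherwise, take a path which shows that $i\in R_k$, and mark its last state $e$. The outcomes of the first kind lie over $R_{k-1}$ and have last coordinate $2b$. The others lie over $\N(e)\subset R_k$ and have last coordinate at least $b$. This gives \eqref{two}.

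Thus $\gamma(i,a,b)=2^{\rk(i)}b$ if $\rk(i)<q$, which settles the case $q=\infty$. If $q<\infty$ and $\rk(i)=q$, we have
\[
2^{q-1}b\le\gamma(i,a,b)\le2^qb.
\]
In particular every $\gamma(j,a,2)$ is a power of two or is at least $2^q$. So it cannot lie strictly between $2^{q-1}$ and $2^q$. Let $X:=\{i:\gamma(i,0,1)>2^{q-1}\}$. Each $i\in X$ has a plan whose outcomes at $(i,0,1)$ are either of the form $(j,0,1)$ with $j\in X$, or of the form $(j,a,2)$ with $\gamma(j,a,2)\ge2^q$. Induction on $p$ gives $\gamma^p(i,0,1)\ge2^q$ on $X$. Hence $\gamma(i,0,1)\in\{2^{q-1},2^q\}$ for every state of rank $q$.
\end{proof}

We finish with the exact constant. Suppose that every state is joined to a state $e$ by a controlled path. Then the system
\begin{equation}\label{profile}
\psi_e=0,\qquad\psi_i>0\quad\text{and}\quad 2\psi_i=\sum_{j\in\C(i)}(\psi_i-\psi_j)_+^2\quad(i\ne e)
\end{equation}
has exactly one solution. For existence, given $\psi\ge0$, let $\Psi_e(\psi):=0$, and for $i\neq e$ let $\Psi_i(\psi)$ be the unique $z>0$ with $\sum_{j\in\C(i)}(z-\psi_j)_+^2/z=2$. The map $\Psi$ preserves order. It sends $\prod_i[0,2l_i^2]$ into itself, where $l_i$ is now the controlled distance to $e$. So it has a fixed point by Tarski's theorem. For uniqueness, let $\psi,\psi'$ be two solutions and let $\eta:=\max_{i\neq e}\psi_i/\psi'_i$ be attained at $i$. Then $\psi_i-\psi_j\ge\eta(\psi'_i-\psi'_j)$ for all $j$, and \eqref{profile} gives $\eta\ge\eta^2$. Thus $\psi\le\psi'$, and equality follows by symmetry.

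The next theorem does not require (A2).

\begin{theorem}[Exact constant]\label{const}
Assume (A1), and let $e\in I$ and $r\ge1$ satisfy the following.
\begin{itemize}
\item[(A3)] Every state is joined to $e$ by a controlled path.
\item[(A4)] The recursion $A_0=A$, $A_{k+1}=\{i\in A_k:\N(i)\subset A_k\}$ gives $A_{r-1}=\{e\}$, and so does the same recursion with $\uN$ in place of $\N$.
\item[(A5)] The intensities $\nu_{ej}$ do not depend on the path, are continuous in $(t,m)$, and
\[
\Gamma:=\sum_{j\ne e}\nu_{ej}(T,\kappa(e))\,\psi_j>0 .
\]
\end{itemize}
Then $V(D)\sim\Gamma\log^{(r)}D$ as $D\to\infty$, and $\log^{(r)}(1/\eps(B))\sim B/\Gamma$ as $B\to\infty$.
\end{theorem}

\begin{proof}
For $T'\in[T/2,T]$ and $\Lambda>0$, set
\[
J(u):=\frac12E^u\int_0^{T'}|u(t)|^2dt+\Lambda P^u(x(T')\ne e),\qquad U(T',\Lambda):=\inf_{u\in\U}J(u).
\]
We first show that
\begin{equation}\label{single}
U(T',\Lambda)/\log\Lambda\to\Gamma\qquad\text{as }\Lambda\to\infty\text{ and }T'\to T .
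\end{equation}
Choose $K_0>0$ with $|\sum_j\nu_{ij}(\psi_j-\psi_i)|\le K_0\psi_i$ for $i\ne e$. Let $g_\pm$ solve
\[
\dot g_\pm=\pm K_0g_\pm-g_\pm^2,\qquad g_+(0)=\Lambda/\min_{i\ne e}\psi_i,\qquad g_-(0)=\Lambda/\max_i\psi_i .
\]
Explicitly, $g_\pm$ is the derivative of $\log\big(1+g_\pm(0)\int_0^\tau e^{\pm K_0s}ds\big)$. Therefore $g_\pm(\tau)\asymp1/(\tau+1/\Lambda)$ on $[0,T]$. With $\eta:=(\log\Lambda)^{-2}$ we have
\begin{equation}\label{gint}
\int_0^\eta g_\pm\,d\tau\sim\log\Lambda,\qquad\int_\eta^{T}g_\pm\,d\tau=O(\log\log\Lambda).
\end{equation}

Take $\phi=g_\pm\psi$ in \eqref{dynkin}. By \eqref{profile}, for $i\ne e$ the term $\hH_i-\dot\phi_i$ is nonnegative for $g_-$ and nonpositive for $g_+$. For $i=e$ it equals $g_\pm\sum_j\nu_{ej}\psi_j$. Put
\[
\Gamma^u(t):=P^u(x(t)=e)\sum_{j\neq e}\nu_{ej}(t,m^u(t))\psi_j .
\]
For every $u\in\U$ and $\tau\le T'$ we obtain
\begin{equation}\label{Jlow}
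J(u)\ge g_-(\tau)E^u[\psi_{x(T'-\tau)}]+\int_0^\tau g_-(s)\Gamma^u(T'-s)\,ds .
\end{equation}
For the feedback $u^+$ of $g_+\psi$ we obtain
\begin{equation}\label{Jup}
J(u^+)\le K+\int_0^{T'}g_+(s)\Gamma^{u^+}(T'-s)\,ds\le K\log\Lambda .
\end{equation}
Let $u$ be any control with $J(u)\le K\log\Lambda$. For $\tau\le\eta$, the first term of \eqref{Jlow} gives
\[
P^u(x(T'-\tau)\ne e)\le K(\eta+1/\Lambda)\log\Lambda\to0 .
\]
Hence $m^u(T'-\tau)\to\kappa(e)$ and $\Gamma^u(T'-\tau)\to\Gamma$, uniformly in such $u$ and $\tau$. Inserting this and \eqref{gint} in \eqref{Jlow} and \eqref{Jup} proves \eqref{single}, and with it the assertion on $V$ for $r=1$.

Let $r\ge2$ and $\Lambda:=\log^{(r-1)}D$. By (A3) and (A4), for both $\N$ and $\uN$ we have $I_k=I$ for $k\le r-1$, and the reduced targets are those in (A4). Applying Proposition \ref{renorm} $r-1$ times to each system, we find times $\sigma_\pm$, tending to $0$ as $D\to\infty$, such that
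\[
\underline W_i(\sigma_-)\ge c\Lambda\one_{\{i\ne e\}},\qquad\overline W_i(\sigma_+)\le K\Lambda\one_{\{i\ne e\}}+K .
\]
We use Lemma \ref{sandwich} on the last $\sigma_\pm$ units of time. For the upper bound, we follow an arbitrary control up to $T-\sigma_+$ and the feedback of $\overline W$ afterwards. This yields
\[
U(T-\sigma_-,c\Lambda)\le V(D)\le U(T-\sigma_+,K\Lambda)+K .
\]
By \eqref{single}, $V(D)\sim\Gamma\log\Lambda$. The assertion on $\eps$ follows from \eqref{dual} by taking $\log^{(r)}D=(1\pm\delta)B/\Gamma$ and letting $\delta\downarrow0$.
\end{proof}

\section{Examples}

The first two examples are the chains that motivated the question. The last two show that the lists in Theorems \ref{main} and \ref{var} cannot be shortened, and that (A2) cannot be dropped.

\subsection*{Example 1. The two-state chain}
Let $I=\{0,1\}$. Births occur at rate $\alpha>0$ and deaths at rate $u+\beta E^u[x(t)]$, with $\beta\ge0$ and $u\ge0$. The values $\beta=0$ and $\beta=1$ give the dynamics of Examples 1 and 2 of \cite{CT}. Theorem \ref{const} applies with $A=\{0\}$, $r=1$, $\psi_1=2$ and $\Gamma=2\alpha$. If $\xi_0>0$, then $P^u(x(T)=0)\ge\xi_0e^{-\alpha T}$ for all $u$, and \eqref{varcomp} gives
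\[
v(B)=\exp\Big(-\frac{(1+o(1))B}{2\alpha}\Big),
\]
whatever the values of $T$ and $\beta$.

For $\beta=0$ this can be checked directly. Let $\dot z=-\alpha z-\frac12z^2$ with $z(0)=D$. Using \eqref{dynkin} with $\phi_0=\alpha\int_0^\tau z$ and $\phi_1=\phi_0+z$, we see that the optimal death rate is $z(T-t)$ and that
\[
V(D)=2\alpha\log\Big(1+\frac{D(1-e^{-\alpha T})}{2\alpha}\Big)+\xi_1z(T).
\]
Example 1 of \cite{CT} gives the constant rate $D$ for this problem. That rate agrees with the optimal one only at $t=T$, and its cost is of order $D$ instead of $\log D$.

\subsection*{Example 2. A truncated mean-field Schl\"ogl model}
Let $I=\{0,\dots,N\}$ and $1\le R\le N$. The jump $i\to i-1$ has intensity $u+\beta E^u[x(t)]$, with $\beta\geq0$. Each other jump $i\to j$ has a constant intensity $\nu_{ij}$, which is positive exactly when $|j-i|\le R$. This is Example 3 of \cite{CT} on a finite state space. Take
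\[
A=\{0,\dots,(r-1)R\},\qquad(r-1)R<N .
\]
For both $\N$ and $\uN$, each step of the recursion in (A4) removes the top $R$ states, so $A_{r-1}=\{0\}$. Equation \eqref{profile} reads $2\psi_j=(\psi_j-\psi_{j-1})_+^2$. Its solution is $\psi_j=2t_j^2$, where
\[
t_0=0,\qquad t_j=\tfrac12\Big(1+\sqrt{1+4t_{j-1}^2}\Big).
\]
This happens to be the sequence of Nesterov's accelerated gradient method \cite{Ne}. By Theorem \ref{const},
\[
\log^{(r)}\frac1{\eps(B)}\sim\frac{B}{2\sum_{j=1}^R\nu_{0j}t_j^2}.
\]
The constant does not depend on $r$, $N$, $T$, $\beta$ or $\xi$. The case $R=1$ is the formula in the introduction.

\subsection*{Example 3. Every rate occurs}
In this example all leaks have intensity one. Fix $r\ge0$ and $n\ge1$, and put $M:=r+n-1$. Let $I=\{-1,0,\dots,M\}$ and $A=\{0,\dots,M-1\}$. The leaks are $i\to i+1$ for $0\le i<M$. The controlled transitions are $-1\to0$ and $i\to i-1$ for $n\le i\le M$.

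By induction, $I_k=I$ and $A_k=\{0,\dots,M-1-k\}$ for $k\le r$, because $n-1\in A_k$ as long as $k<r$. For the target $A_r=\{0,\dots,n-2\}$ there is no plan from $n-1$, and \eqref{game} gives
\[
\gamma_r(i,a,b)=b+(n-1-i)a,\qquad0\le i\le n-1 .
\]
If $n\ge2$, the best plan from $-1$ marks $-1$, and $\gamma_r(-1,0,1)=\gamma_r(1,1,2)=n$. If $n=1$, there is no plan and $\gamma_r(-1,0,1)=1$. In both cases the state $-1$ has type $(r,n)$.

For the variance, let $k\ge1$ and $I=\{0,\dots,k+1\}$, and start at $k$. For $1\le i\le k$, let $i\to i-1$ be a leak and let $i\to k+1$ be controlled. For the target $\{k+1\}$ we have $\rk(k)=k$ and $\rk(k+1)=\infty$, so the type of $k$ is $(0,2^k)$. For every other one-point target it is $(0,1)$. Hence $v(B)\asymp B^{1-2^k}$.

An irreducible uncontrolled chain with at least two states gives $v(B)\asymp1$. Example 1 with $\beta=0$ gives case (ii) of Theorem \ref{var}, and a chain without leaks started from a single state gives case (iii).

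\subsection*{Example 4. A degenerate mean-field intensity}
Let $I=\{0,1,2,3\}$, $\xi_0=\xi_2=\frac12$ and $A=\{2\}$, and write $\mu_i(t):=P^u(x(t)=i)$. The transitions $0\to1$ and $1\to2$ are controlled. The only leak is $1\to3$, with intensity $\mu_1(t)^\theta$ for a real number $\theta\ge1$. Then (A1) holds but (A2) does not. We claim that
\[
v(B)\asymp\eps(B)\asymp B^{-1-\theta}.
\]
The first relation follows from \eqref{varcomp}, since $\mu_2\ge\frac12$.

Suppose that $\En(u)\le B$ and $\mu_2(T)\ge\frac34$. By the Cauchy--Schwarz inequality,
\[
\frac14\le E^u\int_0^Tu_{12}(t)\one_{\{x(t^-)=1\}}dt\le\Big(2B\int_0^T\mu_1\,dt\Big)^{1/2}.
\]
Jensen's inequality then gives $\mu_3(T)=\int_0^T\mu_1^{1+\theta}dt\ge T^{-\theta}(32B)^{-1-\theta}$. This is the lower bound.

For the upper bound, take $u_{12}=B$ and $u_{01}(t)=2(T/2-t+\delta)^{-1}\one_{\{t\le T/2\}}$, with $\delta:=e^{-B}$. Then
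\[
\mu_0(t)=\frac12\Big(\frac{T/2-t+\delta}{T/2+\delta}\Big)^2\qquad(t\le T/2).
\]
The flux $u_{01}\mu_0$ is at most $2/T$, so $\mu_1\le2/(TB)$. Since $B\int_0^T\mu_1\,dt\le\frac12$, the energy is at most $2/T+B/4$. Finally, $\mu_0(T)\le K\delta^2$, $\mu_1(T)\le e^{-BT/2}$ and $\mu_3(T)\le KB^{-1-\theta}$. This proves the claim.

Already the mass-action rate $\theta=1$ gives $v(B)\asymp B^{-2}$, which by Theorem \ref{var} no chain satisfying (A1) and (A2) can produce.

\end{document}
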